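# Sharp Bounds for Mixture Density Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Barron showed that a mixture density $f$ lies within Kullback-Leibler divergence $\gamma c_f^2/k$ of a $k$-component mixture. Here $c_f$ is an index of regularity, and $\gamma$ grows with the largest log ratio $a$ of two components, so it is infinite for Gaussians on $R^d$. We determine what should take the place of $\gamma$. For Gaussian location mixtures, with no restriction on the dimension or the support, the worst-case error has exact order
$$\frac{c_f^2}{k}\sqrt{\frac{\log k}{\log (k/c_f^2)}}$$
once $k$ exceeds a constant multiple of $c_f^2$. A refinement gives error $o(1/k)$ for every such mixture with $c_f$ finite. For an arbitrary family and an arbitrary target, $\gamma$ improves to the sharp order $1+(a-\log k)_+$, and the index improves to a tail sum of eigenvalues. Likelihood and risk bounds follow.

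## 1 Introduction

Finite mixtures, and Gaussian mixtures above all, are a standard way to describe a density in many dimensions. The number of components needed governs both the cost of fitting and the statistical risk. Our concern is how that number depends on the regularity of the target.

Let $G=\{\phi_\theta:\theta\in\Theta\}$ be a family of densities. For a probability measure $P$ on $\Theta$ write $g_P=\int\phi_\theta P(d\theta)$. With $D(f\|g)=\int f\log(f/g)$, put
$$D_k(f)=\inf_{f_k}D(f\|f_k),$$
where $f_k$ runs over mixtures of at most $k$ members of $G$. The main theorem of Li and Barron [1] says that for $f=g_P$,
$$D_k(f)\le \frac{\gamma c_f^2}{k},\qquad c_f^2=\iint\frac{\phi_\theta^2(x)}{f(x)}\,dx\,P(d\theta),\tag{1}$$
where
$$\gamma=4[\log(3\sqrt e)+a],\qquad a=\sup_{\theta,\theta',x}\log\frac{\phi_\theta(x)}{\phi_{\theta'}(x)}.$$
To apply (1) to Gaussians they confine both $x$ and $\theta$ to a cube. Then $a$ is proportional to the dimension times the squared side-length.

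We improve both $\gamma$ and $c_f^2$. For the second improvement, let $F$ be a distribution for $x$, regard $h_\theta=\phi_\theta/g_P$ as an element of $L^2(F)$, and define
$$T_m(F,P)=\inf_{\dim V\le m}\int \operatorname{dist}(h_\theta-1,V)^2\,P(d\theta),\tag{2}$$
where $V$ is a linear subspace. This is the sum of all but the $m$ largest eigenvalues of the covariance operator of $h_\theta$. When $F$ has density $f=g_P$ we write $T_m$. Then $T_0=c_f^2-1$, and $T_m$ decreases to zero whenever $c_f$ is finite.

A *Gaussian mixture* will mean $g_P$ for the family $\phi_\theta=N(\theta,I)$, with $x$ and $\theta$ ranging over all of $R^d$. Any other common covariance reduces to this one by a linear map. The letter $C$ denotes absolute constants, which may change from line to line.

**THEOREM 1** *Let $f$ be a Gaussian mixture in any dimension. For $k\ge Cc_f^2$,*
$$D_k(f)\le C\,\frac{c_f^2}{k}\sqrt{\frac{\log k}{\log(k/c_f^2)}}.\tag{3}$$
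*More generally, if $k\ge C(m+c_f^2)$ and $T_m/k<\rho\le c_f^2/k$, then*
$$D_k(f)\le C\rho\sqrt{\frac{\log(k/\rho)}{\log(k/c_f^2)}}.\tag{4}$$

No radius, moment or dimension appears in these bounds. The square root in (3) never exceeds $\sqrt{1+\log c_f^2}$, and it is at most $\sqrt2$ when $k\ge c_f^4$. In that range (1) holds with an absolute constant for $\gamma$.

Taking $m$ proportional to $k$ and $\rho=(T_m+1/k)/k$ in (4) shows that $D_k(f)=o(1/k)$ whenever $c_f$ is finite. In the same way, $T_m=O(m^{-s})$ gives $D_k(f)=O(k^{-1-s})$.

As an example, let $f=\sum_b p_bN(\mu_b,I+\Sigma_b)$. A Gaussian integral shows that the $b$-th term alone has squared index $\det(I+\Sigma_b)$. Since $f$ dominates each weighted term,
$$c_f^2\le\sum_b\det(I+\Sigma_b),$$
however small the weights and however distant the means.

The square root in (3) is the correct factor.

**THEOREM 2** *Let $c^2\ge2$ and $k\ge2c^2$. There is a Gaussian mixture with $c_f^2\le c^2$ and*
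$$D_k(f)\ge \frac{c^2}{Ck}\sqrt{\frac{\log k}{\log(k/c^2)}}.\tag{5}$$
*If instead $k\le c^2-1$, then $D_k(f)$ is unbounded over Gaussian mixtures with $c_f^2\le c^2$.*

Later versions of (1), by Zhang [2] and by Rakhlin, Panchenko and Mukherjee [3], retain boundedness assumptions on the densities. Chong, Nguyen and Nguyen [4] dispense with the lower bound by changing the loss. Ma, Wu and Yang [5] find the number of components needed for tail classes of one-dimensional Gaussian mixtures.

The closest dimension-free result that we know is due to Lee and Ma [6], who improve on Jia, Polyanskiy and Wu [7]. When both mixing distributions lie in a ball of radius $R$, they bound $D$ by $2R^2+4$ times the squared Hellinger distance. Random sampling of components then gives (1) with $2R^2+4$ for $\gamma$. In that setting $c_f^2\le e^{4R^2}$, so (3) lowers the factor to $C(1+R)$ at worst, and to $C$ for large $k$.

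For a general family, and for a target that need not be a mixture, we have the following.

**THEOREM 3** *Let $G$ be any family with $a<\infty$, and put $\gamma_k=1+(a-\log k)_+$. For all $F$, $P$ and $k\ge4m+12$,*
$$\inf_{f_k}\int\log\frac{g_P}{f_k}\,dF\le C\gamma_k\frac{T_m(F,P)}{k}.\tag{6}$$

If $F$ has density $f$ and $D(f\|g_P)$ is finite, the left side is $D_k(f)-D(f\|g_P)$. Theorem 2 of [1] bounds this by $\gamma(1+T_0(F,P))/k$. In (6) the dependence on $a$ disappears at $k=e^a$, and we show that $\gamma_k$ has the right order before that point.

In Hilbert space, squared errors below $1/k$ go back at least to Makovoz [8]. Bounds by eigenvalue tails for positive quadrature rules are given by Hayakawa, Oberhauser and Lyons [9] and, at the optimal order, by Neumayer, Schäfer and Ullrich [10]. We claim no novelty for the estimate of that kind, (9), that we use. A Hilbert norm does not control how close to zero $f_k/f$ may come, and controlling this is the work of Theorems 1 and 3.

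Section 2 constructs a random sparse mixture and proves Theorem 3. Section 3 repairs that mixture in the Gaussian case and proves Theorem 1. Lower bounds are in Section 4, and estimation is treated in Section 5.

## 2 An iterative reduction of the number of components

We start with many components and move their weights at random until few remain. The following lemma is a form of Bansal's sub-isotropic rounding [11], and the matrix in its proof comes from Bansal and Garg [12]. We include the argument because we need the bound from intermediate times.

**LEMMA 1** *Let $y(0)\in[0,1]^N$, let $W\subset R^N$ be a subspace of codimension at most $M$, and let $\delta>0$. There is a martingale $y(t)$ in $[0,1]^N$ whose steps lie in $W$ and have length at most $\delta$. It stops almost surely, at a point $y(\infty)$ with at most $2M$ coordinates in $(0,1)$. For any vectors $\xi_i$ in a Hilbert space and any $t$,*
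$$E\Big[\big\|\textstyle\sum_i(y_i(\infty)-y_i(t))\xi_i\big\|^2\,\Big|\,y(0),\dots,y(t)\Big]\le2\sum_iy_i(t)\|\xi_i\|^2.\tag{7}$$

*Proof.* Let $J$ be the set of coordinates currently in $(0,1)$, and stop if $|J|\le2M$. Otherwise the vectors of $W$ supported on $J$ form a space $W_J$ of dimension at least $|J|/2$.

Let $K$ be a positive definite matrix on $R^J$ with diagonal part $\Delta$. Since $\Delta^{-1/2}K\Delta^{-1/2}$ has trace $|J|$, its quadratic form is at most 2 at some member of an orthonormal basis of $\Delta^{1/2}W_J$. So some unit vector $v\in W_J$ satisfies $v^TKv\le2\sum K_{ii}v_i^2$. By compactness this extends to semidefinite $K$.

Apply the minimax theorem to $\operatorname{tr}K(\Sigma-2\operatorname{diag}\Sigma)$, with $K$ and $\Sigma$ positive semidefinite of trace one and the range of $\Sigma$ in $W_J$. It gives one such $\Sigma$ with $\Sigma\preceq2\operatorname{diag}\Sigma$.

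Write $\Sigma=\sum_jv_jv_j^T$ with nonzero $v_j\in W_J$. Let $\alpha_j^\pm>0$ be the largest numbers for which the steps $\pm\alpha_j^\pm v_j$ stay in the cube and have length at most $\delta$. Take these steps with probabilities proportional to $1/[\alpha_j^\pm(\alpha_j^++\alpha_j^-)]$. The mean is zero and the covariance is a multiple of $\Sigma$.

Each step either removes a coordinate from $J$ or has length $\delta$. The expected sum of squared lengths is at most $N$, so the walk stops. Finally, martingale increments are orthogonal and each covariance is dominated by twice its diagonal. Hence the left side of (7) is at most $2\sum_i\|\xi_i\|^2$ times the conditional variance of $y_i(\infty)$, and that variance is at most $y_i(t)$. ∎

Now fix $F$, $P$ and $k\ge4m+12$. Norms are those of $L^2(F)$. Put $\tau(\theta)=\|h_\theta\|^2$ and $c^2=\int\tau\,dP$, which we assume finite. Given $T>T_m(F,P)$, choose $V$ of dimension at most $m$ so that the part $\zeta_\theta$ of $h_\theta-1$ orthogonal to $V$ satisfies $\int\|\zeta_\theta\|^2dP\le T$. Define a cap $\omega(\theta)$ on the weights by
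$$\frac1{\omega(\theta)}=\frac k{12}\Big(1+\frac{\tau(\theta)}{c^2}+\frac{\|\zeta_\theta\|^2}{T}\Big).\tag{8}$$

Let $P_N$ be the empirical measure of $N$ independent draws from $P$, conditioned on $\int\omega^{-1}dP_N\le k/2$. This event has probability at least $1/2$ by Markov's inequality, so the conditioning at most doubles any nonnegative expectation. Split the atoms into equal copies until every weight $w_i$ is at most its cap $\omega_i$, and set $y_i(0)=w_i/\omega_i$.

Run Lemma 1 with $M=m+3$, holding fixed
$$\sum y_i,\qquad\sum\omega_iy_i,\qquad\sum\omega_iy_i\int h_i\,dF,$$
and the projection of $\sum\omega_iy_i(h_i-1)$ on $V$. The choices in the walk are semialgebraic in its data, so they can be made measurably.

The final weights $\omega_iy_i(\infty)$ define a probability measure $Q$. At most $k/2$ coordinates equal one and at most $2m+6\le k/2$ are fractional, so $Q$ has at most $k$ atoms.

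Let $Z_t=\sum\omega_iy_i(t)h_i$, so that $Z_\infty=g_Q/g_P$. We have $E\|Z_0-1\|^2\le2c^2/N$, and the constraints give
$$Z_\infty-Z_0=\sum(y_i(\infty)-y_i(0))\,\omega_i\zeta_i.$$
Since $\omega\|\zeta\|^2\le12T/k$, inequality (7) yields
$$E\|g_Q/g_P-1\|^2\le\frac{24T}{k}+\frac{2c^2}{N}.\tag{9}$$
Likewise $\omega\tau\le12c^2/k$. For any fixed measurable $U\subset\Theta$, taking $\xi_i=\omega_ih_i1_U(\theta_i)$ therefore gives
$$E\Big\|\int_Uh_\theta\,d(Q-P)\Big\|^2\le\frac{48c^2}{k}P(U)+\frac{2c^2}{N}.\tag{10}$$

*Proof of Theorem 3.* For $Z_\infty(x)$ to be very small, the walk must first leave the neighborhood of 1 and then fall further. We bound the two moves separately.

Since $h_\theta\le e^a$, we may choose $\delta$ so that no $Z_t(x)$ moves by more than $1/4$ in one step. Fix $x$ and put $b=\inf_\theta h_\theta(x)$. Then $e^{-a}\le b\le1$ and $h_\theta(x)\le be^a$.

Let $\nu$ be the first time at which $Z_t(x)\le3/4$. By Doob's inequality,
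$$\Pr(\nu<\infty)\le16E(Z_\infty-1)^2.$$
If $Z_0\ge1/2$ and $\nu$ is finite, then $Z_\nu\ge1/2$. By (7) and $\omega\le12/k$, the conditional variance of $Z_\infty$ at time $\nu$ is at most $24be^a/k$. Chebyshev's inequality now gives
$$\Pr(Z_\infty<1/4)\le C\min(1,be^a/k)\,E(Z_\infty-1)^2+\Pr(Z_0<1/2).\tag{11}$$

Let $\psi(z)=z-1-\log z$. For $z\ge b$,
$$\psi(z)\le C(z-1)^2+\log(1/b)\,1\{z<1/4\}.$$
With $v=be^a/k$ we have $\log(1/b)=a-\log k+\log(1/v)$, so $\min(1,v)\log(1/b)\le\gamma_k$. Using (11) and integrating over $x$,
$$E\int\psi(Z_\infty)\,dF\le C\gamma_kE\|Z_\infty-1\|^2+4aE\|Z_0-1\|^2.$$
By the third constraint,
$$\int\log(g_P/g_Q)\,dF=\int\psi(Z_\infty)\,dF-\int(Z_0-1)\,dF.$$
Apply (9), let $N\to\infty$, and let $T$ decrease to $T_m(F,P)$. This proves (6). ∎

## 3 An iterative repair of the approximation

In this section $f=g_P$ is a Gaussian mixture, $F$ has density $f$, and $c=c_f$. A random mixture may miss a light and distant cluster, at an arbitrarily large cost in $D$. We therefore add components in rounds, sampling each time from the parameters that are still served badly. This resembles successive sampling for clustering (Mettu and Plaxton [13]). The difficulty here is to run infinitely many rounds with only $Cc^2$ components in all.

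Let $\Pr$ refer to $\theta\sim P$ and $X\sim\phi_\theta$, and let $\Pr_\theta$ be the conditional law given $\theta$. For $U\subset\Theta$ put $f_U=\int_U\phi_\theta\,dP$, so that $f_U/f$ is the posterior probability of $U$. For a positive function $g$ put $u_g=\log(f(X)/g(X))$.

The key lemma says that the tail of $u_g$ falls exponentially, except where a small set of parameters holds most of the posterior.

**LEMMA 2** *Let $k\ge c^2$, and let $g=\sum_{i\le k}w_i\phi_{\theta_i}$ be nonzero with $0\le w_i\le1$. Suppose that $t\ge0$ and $\Pr(u_g>t)\le\mu$. Let $0<\epsilon\le\mu\le1$ and $0<p\le1/8$. Then there is a set $U$ with $P(U)\le\mu/p$ such that, for all $s\ge0$,*
$$\Pr\big(u_g>t+2+s,\ f_U\le f/2\big)\le4\mu e^{-s/\sigma}+2\epsilon,\tag{12}$$
*where*
$$\sigma=C\sqrt{\frac{t+\log(k/(\epsilon p))}{\log(1/p)}}.$$

*Proof.* Take $U=\{\theta:\Pr_\theta(u_g>t)>p\}$, which has $P(U)\le\mu/p$. Put
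$$H=\frac{18ke^{t/2}}{\epsilon p},\qquad r^2=16\log H.$$
Let $f^\theta$ and $g^\theta$ be the parts of $f$ and $g$ whose centers lie within distance $r$ of $\theta$. Let $\mathcal B$ be the event that, at the point $X$, either $f^\theta<f/2$ or $g-g^\theta>e^{-t}f/2$. We first show that
$$\Pr(\mathcal B)\le\epsilon p/2.\tag{13}$$
We use two facts: $\Pr(h_\theta(X)>H)\le c^2/H$, by Markov's inequality, and $\int\sqrt{\phi_\theta\phi_{\theta'}}=e^{-|\theta-\theta'|^2/8}$.

Draw $\theta'$ from the posterior given $X$, conditionally independently of $\theta$. With respect to $P\times P\times dx$, the triple has density
$$\phi_\theta\phi_{\theta'}/f=\sqrt{h_\theta h_{\theta'}}\sqrt{\phi_\theta\phi_{\theta'}}.$$
Separating the event that $h_\theta$ or $h_{\theta'}$ exceeds $H$, we get
$$\Pr(f^\theta<f/2)\le2\Pr(|\theta-\theta'|>r)\le\frac{4c^2}H+2He^{-r^2/8}.$$

Next, subadditivity of the square root gives $E_\theta\sqrt{(g-g^\theta)/\phi_\theta}\le ke^{-r^2/8}$. When $h_\theta\le H$, the second alternative in $\mathcal B$ forces $(g-g^\theta)/\phi_\theta>e^{-t}/(2H)$. That alternative thus has probability at most $c^2/H+k\sqrt{2He^t}\,e^{-r^2/8}$. As $e^{-r^2/8}=H^{-2}$, the two bounds add to at most $9ke^{t/2}/H$, which is (13).

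Now let $v_\theta=\log(f^\theta/g^\theta)$. Outside $\mathcal B$ we have $u_g\le v_\theta+\log2$, and also $u_g\le t$ implies $v_\theta\le t+\log2$. Therefore
$$\pi(\theta):={\Pr}_\theta(v_\theta>t+\log2)\le{\Pr}_\theta(u_g>t)+{\Pr}_\theta(\mathcal B).$$
It follows that $\int\pi\,dP\le2\mu$. By (13) and Markov's inequality, $\pi(\theta)\le2p$ for all $\theta\notin U$ apart from a set of mass $\epsilon/2$.

Fix $\theta$ in the support of $P$ with $\pi(\theta)\le2p$. Then $f^\theta$ and $g^\theta$ are nonzero. The gradient of $v_\theta$ is the difference of two averages of points in a ball of radius $r$, so $v_\theta$ is $2r$-Lipschitz.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. The isoperimetric inequality of Borell [14] and Sudakov and Tsirelson says that the $y$-neighborhood of a set of Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+y)$. Writing $\pi(\theta)=\bar\Phi(z)$, we obtain
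$${\Pr}_\theta(v_\theta>t+\log2+s)\le\bar\Phi\Big(z+\frac s{2r}\Big)\le\pi(\theta)e^{-zs/(2r)}\le\pi(\theta)e^{-s/\sigma}.$$
The last step uses $z\ge\bar\Phi^{-1}(2p)\ge\sqrt{\log(1/p)}/C$. The conclusion is trivial if $\pi(\theta)=0$.

Integrating over $\theta$ and restoring the two exceptional events gives
$$\Pr(\theta\notin U,\ u_g>t+2+s)\le2\mu e^{-s/\sigma}+\epsilon.$$
Where $f_U\le f/2$, the posterior probability of $\theta\notin U$ is at least $1/2$. This gives (12). ∎

*Proof of Theorem 1.* Bound (3) follows from (4) with $m=0$ and $\rho=c^2/k$. To prove (4), put
$$\kappa=c^2/k,\qquad\Lambda=\log(1/\kappa),\qquad L=\log(k/\rho),\qquad\Gamma=\sqrt{L/\Lambda}.$$
Then $\rho\le\kappa$ and $\Lambda\le L$. By the hypothesis on $k$, we may assume that $\kappa$ is below any given absolute constant. We must show that $D_k(f)\le C\rho\Gamma$.

*The initial mixture.* Use Section 2 with $\lfloor k/4\rfloor$ components, $T=k\rho$, and $N$ so large that $2c^2/N\le\rho\sqrt\kappa$. By (9), some realization $g'$ has $\|g'/f-1\|^2\le C\rho$, and hence $\Pr(g'<f/2)\le C\rho$.

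Apply Lemma 2 to $g'/2$ with $t=\log4$, $\mu=C\rho$, $p=\sqrt\kappa$ and $\epsilon=\rho\sqrt\kappa$. It gives $\sigma\le C\Gamma$ and a set $U$ with $P(U)\le C\rho/\sqrt\kappa$.

With this $U$ fixed, (9), (10) and Markov's inequality give a second realization $g''=g_Q$ satisfying both
$$\|g''/f-1\|^2\le C\rho\qquad\text{and}\qquad\Big\|\int_Uh_\theta\,dQ-\frac{f_U}f\Big\|^2\le C\rho\sqrt\kappa.$$
The second bound implies $\Pr(f_U>f/2,\ g''<f/4)\le C\rho\sqrt\kappa$.

Put $g_0=(g'+g'')/2$. It has at most $k/2$ components, and $\|g_0/f-1\|^2\le C\rho$. Using $g'$ where $f_U\le f/2$ and $g''$ elsewhere, we find an absolute constant $C_1\ge1$ with
$$\Pr(u_{g_0}>4+s)\le C_1\rho\big(e^{-s/(C_1\Gamma)}+\sqrt\kappa\big)\qquad(s\ge0).\tag{14}$$
Set $t_0=4+C_1\Gamma\Lambda$, $\mu_0=2C_1\rho\sqrt\kappa<1$ and $\mu_j=2^{-j}\mu_0$.

*The budget.* Let $\tau^*(v)=\inf\{y:P(\tau>y)\le v\}$ be the decreasing rearrangement of $\tau$, so that $\int_0^1\tau^*=c^2$. Define
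$$\tau_j=\tau^*(\mu_j/32),\qquad n_j=\lfloor2^{16}\mu_j\tau_j\rfloor.$$
The intervals $(\mu_j/64,\mu_j/32]$ are disjoint, and $\tau^*\ge\tau_j$ on the $j$-th. Hence $\sum\mu_j\tau_j\le64c^2$, and
$$\sum_{j\ge0}n_j\le2^{22}c^2\le k/2.\tag{15}$$

*The rounds.* Round $j$ adds to $g_j$ at most $n_j$ components, with coefficients at most one and total mass at most $8\mu_j$. We do not renormalize. We maintain
$$\Pr(u_{g_j}>t_j)\le\mu_j,\tag{16}$$
which holds for $j=0$ by (14).

Suppose that (16) holds for $j$. By (15), Lemma 2 applies to $g_j$. Take $p=1/8$, $\epsilon=\mu_j/16$ and $t_{j+1}=t_j+2+\sigma\log32$. We obtain a new set $U$ with $P(U)\le8\mu_j$ and
$$\Pr(u_{g_j}>t_{j+1},\ f_U\le f/2)\le\mu_j/4.\tag{17}$$
Since $\log(k/\mu_j)\le C(L+j)$, the levels satisfy
$$2\le t_{j+1}-t_j\le C\sqrt{t_j+L+j}.\tag{18}$$

Let $U'=U\cap\{\tau\le\tau_j\}$. By Markov's inequality,
$$\Pr(f_{U\setminus U'}>f/4)\le4P(\tau>\tau_j)\le\mu_j/8.\tag{19}$$

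We next approximate $f_{U'}$ by a function $q_j$. If $n_j\ge1$ and $P(U')>0$, draw $n_j$ centers independently from $P(\cdot\mid U')$ and give each the weight $P(U')/n_j$. Some realization has $\|(q_j-f_{U'})/f\|^2\le P(U')^2\tau_j/n_j$. Otherwise take $q_j=0$, and note that $\|f_{U'}/f\|^2\le P(U')^2\tau_j$ by the triangle inequality. In either case
$$\Big\|\frac{q_j-f_{U'}}f\Big\|^2\le\frac{2P(U')^2\tau_j}{n_j+1}\le2^{-9}\mu_j,$$
and so
$$\Pr(f_{U'}>f/4,\ q_j<f/8)\le\mu_j/8.\tag{20}$$

Put $g_{j+1}=g_j+q_j$. Outside the events in (17), (19) and (20), either $u_{g_j}\le t_{j+1}$ or $q_j\ge f/8$. Both imply $u_{g_{j+1}}\le t_{j+1}$, so (16) holds for $j+1$.

*The error.* By (15), only finitely many $n_j$ are nonzero. Thus $g_j$ is eventually equal to a fixed $g$ with at most $k$ components. This $g$ satisfies $\Pr(u_g>t_j)\le\mu_j$ for every $j$, and $\int(g-g_0)\le16\mu_0$.

By (18), $\sqrt{t_j+L+j}$ grows by at most $C$ in each round. Since $t_0\le CL$, this gives $t_{j+1}-t_j\le C(\sqrt L+j)$. Also $t_j\to\infty$. Integrate the tail of $u_g$, using (14) below $t_0$ and (16) above it:
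$$\begin{aligned}E(u_g-4)_+&\le C\rho\Gamma+C\rho\sqrt\kappa\,\Gamma\Lambda+C\sum_j\mu_j(\sqrt L+j)\\&\le C\rho\Gamma\big(1+\sqrt\kappa\,\Lambda+\sqrt{\kappa\Lambda}\big)\le C\rho\Gamma.\end{aligned}\tag{21}$$

The function $\tilde\psi(z)=\psi(\max(z,e^{-4}))$ has slope at most one and is bounded by $C(z-1)^2$. Also $\psi(z)\le\tilde\psi(z)+(\log(1/z)-4)_+$. Since $g\ge g_0$,
$$\int f\psi(g/f)\le C\|g_0/f-1\|^2+\int(g-g_0)+E(u_g-4)_+\le C\rho\Gamma.$$
If $g$ has mass $\lambda$, the left side equals $D(f\|g/\lambda)+\psi(\lambda)$. As $\psi\ge0$, the mixture $g/\lambda$ satisfies (4). ∎

## 4 Lower bounds

The lower bound for Gaussians rests on the fact that $k$ centers, wherever they are placed, span at most $k$ dimensions. Let $g$ be a $k$-component mixture, and let $\Pi$ be the orthogonal projection on the span of its centers. Write $D_\Pi$ for the divergence between laws of $\Pi X$. Since $g/\phi_0$ is a function of $\Pi x$, we have $\int f\log(g/\phi_0)\le D_\Pi(f\|\phi_0)$. Hence
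$$D(f\|g)\ge D(f\|\phi_0)-D_\Pi(f\|\phi_0).\tag{22}$$

*Proof of Theorem 2.* For the last assertion, take $k+1$ equally weighted and widely separated components. Then $c_f^2\le k+1$. One of them has no center of $g$ closer than half the separation. Thus $D_k(f)$ tends to infinity with the separation.

If $c\le300$, the right side of (5) is of order $1/k$. Take $d=2k$ and $P=N(0,I/(4k))$. Then $c_f^2=(1+1/(4k))^{2k}<2$, and (22) gives
$$D_k(f)\ge\frac k2\,\psi\Big(1+\frac1{4k}\Big)\ge\frac1{Ck}.$$

Now let $c>300$. We use a mixture of a kind familiar from the detection of sparse signals (Ingster [15]). With $d=256k$ and coordinate vectors $e_i$, put
$$f=\frac12\phi_0+\frac1{2d}\sum_{i=1}^d\phi_{Re_i},\qquad Y_i=\frac{\phi_{Re_i}}{d\,\phi_0}.$$
Define $z$ by $R^2/2+Rz=\log d$. Under $\phi_{Re_i}$, the variable $Y_i$ has the law of $Y=e^{R(\xi-z)}$ with $\xi$ standard normal. Let
$$\alpha=E\log(1+Y),\qquad\beta=E\frac Y{1+Y}\le\alpha.$$

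The squared index $c_f^2$ is the sum, over components, of the expected posterior probability of a component when it is the true one. So $c_f^2\le1+d\beta$. As $R$ runs from $0$ to $\infty$, the quantity $d\beta$ moves continuously from below 1 to $d$. Choose $R>0$ with $d\beta=c^2-1$. The event $\xi\ge0$ shows that $d\beta\ge\frac14\min(e^{R^2/2},d)$, and hence
$$e^{R^2/4}\le2c.\tag{23}$$

*The first term of (22).* Since $\phi_0$ is a product, $D(f\|\phi_0)$ is at least the sum of the divergences of the $d$ marginals. Each of these is $E_0[(1+y)\log(1+y)-y]$, where $y=(Y_i-1/d)/2$ and $E_0$ refers to $\phi_0$.

The integrand is nonnegative, and it is at least $\frac12y\log(1+y)$ when $y\ge0$. Where $Y_i\ge2/d$ we have $y\ge Y_i/4$, so the integrand is at least $\frac1{32}Y_i\log(1+Y_i)$. Changing measure to $\phi_{Re_i}$ gives
$$D(f\|\phi_0)\ge\frac{\alpha-2/d}{32}.\tag{24}$$

*The second term of (22).* Let $S=\{i:\Pi_{ii}>1/4\}$, so that $|S|\le4k=d/64$. Write $f=(f^S+f^{S^c})/2$, where
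$$f^J=\phi_0+\frac1d\sum_{i\in J}(\phi_{Re_i}-\phi_0).$$
Under $\phi_0$, the mean of $\log(f^S/\phi_0)$ is at most zero. Under $\phi_{Re_i}$ with $i\in S$, it is at most $\alpha$, by Jensen's inequality in the other coordinates. Thus
$$D_\Pi(f^S\|\phi_0)\le D(f^S\|\phi_0)\le\alpha/64.$$

For $i,j\notin S$ we have $|\Pi_{ij}|\le1/4$, so the power series gives
$$e^{R^2\Pi_{ij}}-1\le R^2\Pi_{ij}+16\Pi_{ij}^2e^{R^2/4}.$$
Over these indices $\sum\Pi_{ij}\le d$ and $\sum\Pi_{ij}^2\le k$. Bounding $D_\Pi$ by the chi-square divergence and using (23),
$$D_\Pi(f^{S^c}\|\phi_0)\le\frac1{d^2}\sum_{i,j\notin S}(e^{R^2\Pi_{ij}}-1)\le\frac{R^2+e^{R^2/4}/16}{d}\le\frac{4c}d.$$
Convexity of $D_\Pi$, together with (22) and (24), now yields
$$D_k(f)\ge\frac\alpha{32}-\frac1{16d}-\frac\alpha{128}-\frac{2c}d\ge\frac\alpha{64}.$$
The last step uses $d\alpha\ge c^2-1$ and $c>300$.

*The size of $\alpha$.* Since $\beta\ge c^2/(512k)$, we have $\log(1/\beta)\le10\log(k/c^2)$. It therefore suffices to prove that
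$$\frac\alpha\beta\ge\frac1C\sqrt{\frac{\log d}{\log(1/\beta)}}.\tag{25}$$
Note that $z\ge1$, because $\bar\Phi(z)\le2\beta\le1/128$.

If $R<2z$, then $\log d\le2Rz$ and
$$\beta\le E\sqrt Y=e^{R^2/8-Rz/2}\le e^{-Rz/4}\le d^{-1/8}.$$
The square root in (25) is then bounded, and $\alpha\ge\beta$ is enough.

If $R\ge2z$, then $R^2\ge\log d$. Let $\varphi$ be the standard normal density. The ratio $\bar\Phi/\varphi$ is decreasing, so
$$\beta\le E\min(1,Y)=\bar\Phi(z)+\varphi(z)\frac{\bar\Phi(R-z)}{\varphi(R-z)}\le2\bar\Phi(z)\le e^{-z^2/2}.$$
Thus $z^2\le2\log(1/\beta)$. Finally,
$$\alpha\ge R\,E(\xi-z)_+\ge\frac{R\,\bar\Phi(z)}{Cz}\ge\frac{R\beta}{Cz},$$
which gives (25). ∎

A simpler example shows that $\gamma_k$ is needed in Theorem 3. Suppose that $e^a\ge8k$, since otherwise $\gamma_k$ is bounded. On $\{0,1,\dots,2k\}$, for $1\le i\le2k$, let $\phi_i$ put mass $1-\eta$ at 0. Let it spread mass $\eta$ over the other points, in proportion $e^a$ at $i$ and 1 elsewhere.

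The uniform mixture $f$ has $T_m\le T_0\le2k\eta$. Any $k$-component mixture has $f_k/f\le2ke^{-a}$ on a set of probability at least $\eta/2$. Hence, for every $m$,
$$D_k(f)\ge\frac\eta2\,\psi(2ke^{-a})\ge\frac{\gamma_kT_m}{Ck}.$$

## 5 Likelihood and risk bounds for the MLE

Let $X_1,\dots,X_n$ be drawn independently from $F$, with density $f$, and let $F_n$ be the empirical distribution. Theorem 3 applies to $F_n$. For every $P$ and $k\ge4m+12$ it gives
$$\sup_{f_k}\frac1n\sum_{i=1}^n\log f_k(X_i)\ge\frac1n\sum_{i=1}^n\log g_P(X_i)-C\gamma_k\frac{T_m(F_n,P)}k.$$

For the risk we adopt the assumptions of [1]. The set $\Theta$ is a closed cube of side $A$ in $R^d$, and
$$|\log\phi_\theta(x)-\log\phi_{\theta'}(x)|\le B\|\theta-\theta'\|_1\quad\text{for all }x,\theta,\theta'.\tag{26}$$
Suppose that $D(f\|\phi_\theta)$ is finite. By weak compactness, some $g^*=g_{P^*}$ minimizes $D(f\|g_P)$. Put
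$$\ell_n=d\log(1+nABd)+\log(22n)+a.$$

**THEOREM 4** *Let $\hat f$ maximize $\sum_i\log f_k(X_i)-2k\ell_n$ over $k$ and $f_k$. Then*
$$E\,D(f\|\hat f)-D(f\|g^*)\le C(1+a)\min_{m\ge0,\ k\ge4m+12}\Big\{\gamma_k\frac{T_m(F,P^*)}k+\frac{k\ell_n}n\Big\}.\tag{27}$$

*Proof.* We follow the method of Barron and Cover [16] and Li [17]. For a mixture $g$ put $z=g/g^*$ and
$$\mathcal E(g)=-\int\log z\,dF,\qquad\mathcal H(g)=1-\int\sqrt z\,dF.$$
Optimality of $g^*$ along segments gives $\int z\,dF\le1$, and so $\int(\sqrt z-1)^2dF\le2\mathcal H(g)$.

We have $-\log z=2\psi(\sqrt z)+2(1-\sqrt z)$. Inequality (15) of [1] states that $\psi(s)\le[\frac12+(\log(1/s))_+](s-1)^2$. Since $z\ge e^{-a}$, these give
$$\mathcal E(g)\le(4+2a)\mathcal H(g).\tag{28}$$

Round the centers of a $k$-component mixture to a grid with $\lceil nABd\rceil$ points per side. Round its weights to multiples of $1/\lceil2nke^a\rceil$, keeping their sum equal to one. The log density changes by at most $1/n$, and there are at most $2^{-k}e^{k\ell_n}$ rounded mixtures.

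Each rounded mixture $g$ satisfies $E\prod_i\sqrt{z(X_i)}\le e^{-n\mathcal H(g)}$. Summing over them and using Jensen's inequality,
$$E\sup_{k,g}\Big\{n\mathcal H(g)+\frac12\sum_i\log z(X_i)-k\ell_n\Big\}\le0.$$
Apply this to the rounded version $\tilde f$ of $\hat f$. By the definition of $\hat f$, every fixed $f_k$ satisfies
$$2nE\,\mathcal H(\tilde f)\le1+n\mathcal E(f_k)+2k\ell_n.$$
Since $\mathcal E(\hat f)\le\mathcal E(\tilde f)+1/n$, the result follows from (28) and Theorem 3. ∎

If $T_m(F,P^*)=O(m^{-s})$, the excess risk is $O((\log n/n)^{(1+s)/(2+s)})$, and the estimator does not need to know $s$. Condition (26) alone gives $s=2/d$, by letting $V$ be spanned by the functions $h_\theta-1$ on a grid. So for a fixed family, (27) is of smaller order than the $n^{-1/2}$ of [1] and [3]. Rates of this type are known for the unrestricted mixture MLE through the entropy of convex classes; see Patilea [18].

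Our bounds concern the best $k$-component mixture and the global maximizer of the likelihood. We have not shown that the greedy algorithm of [1] attains them. We have also not optimized the absolute constants, so the exact point between $c_f^2-1$ and $Cc_f^2$ at which the worst-case Gaussian error becomes finite remains open.

# References

[1] Li, J. Q. and Barron, A. R. (2000) Mixture Density Estimation. *Advances in Neural Information Processing Systems* **12**: 279-285.

[2] Zhang, T. (2003) Sequential Greedy Approximation for Certain Convex Optimization Problems. *IEEE Transactions on Information Theory* **49**: 682-691.

[3] Rakhlin, A., Panchenko, D. and Mukherjee, S. (2005) Risk Bounds for Mixture Density Estimation. *ESAIM: Probability and Statistics* **9**: 220-229.

[4] Chong, M. C., Nguyen, H. D. and Nguyen, T. (2024) Risk Bounds for Mixture Density Estimation on Compact Domains via the $h$-Lifted Kullback-Leibler Divergence. *Transactions on Machine Learning Research*. arXiv:2404.12586.

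[5] Ma, Y., Wu, Y. and Yang, P. (2024) On the Best Approximation by Finite Gaussian Mixtures. arXiv:2404.08913.

[6] Lee, J. and Ma, C. (2026) Dimension-Free Comparison Inequalities between $f$-Divergences for Gaussian Location Mixtures. arXiv:2610.25070.

[7] Jia, Z., Polyanskiy, Y. and Wu, Y. (2023) Entropic Characterization of Optimal Rates for Learning Gaussian Mixtures. *Proc. Conference on Learning Theory*, 4296-4335.

[8] Makovoz, Y. (1996) Random Approximants and Neural Networks. *Journal of Approximation Theory* **85**: 98-109.

[9] Hayakawa, S., Oberhauser, H. and Lyons, T. (2022) Positively Weighted Kernel Quadrature via Subsampling. *Advances in Neural Information Processing Systems* **35**.

[10] Neumayer, S., Schäfer, M. and Ullrich, T. (2026) Random Nodes with Positive Weights: Richter-Tchakaloff Rules and Optimal Positive Quadrature. arXiv:2610.32699.

[11] Bansal, N. (2019) On a Generalization of Iterated and Randomized Rounding. *Proc. ACM Symposium on Theory of Computing*. arXiv:1811.01597.

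[12] Bansal, N. and Garg, S. (2017) Algorithmic Discrepancy Beyond Partial Coloring. *Proc. ACM Symposium on Theory of Computing*.

[13] Mettu, R. R. and Plaxton, C. G. (2004) Optimal Time Bounds for Approximate Clustering. *Machine Learning* **56**: 35-60.

[14] Borell, C. (1975) The Brunn-Minkowski Inequality in Gauss Space. *Inventiones Mathematicae* **30**: 207-216.

[15] Ingster, Yu. I. (1997) Some Problems of Hypothesis Testing Leading to Infinitely Divisible Distributions. *Mathematical Methods of Statistics* **6**: 47-69.

[16] Barron, A. R. and Cover, T. M. (1991) Minimum Complexity Density Estimation. *IEEE Transactions on Information Theory* **37**: 1034-1054.

[17] Li, J. Q. (1999) Estimation of Mixture Models. Ph.D. Dissertation, Department of Statistics, Yale University.

[18] Patilea, V. (2001) Convex Models, MLE and Misspecification. *Annals of Statistics* **29**: 94-123.
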